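\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[small]{titlesec}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{\scshape Optimal Testing of Signal Sharing Patterns: A Trichotomy for Semialgebraic Hypotheses on Bounded Gaussian Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many questions in integrative genomics ask whether the effects of every variant on several traits obey a given constraint. For example, the $T$-score $\sum_i|\theta_i\mu_i|$ vanishes exactly when every pair $(\theta_i,\mu_i)$ lies on the coordinate axes. Given independent $x_i\sim N(\vt_i,\mathbf I_d)$, $i\le n$, with $d$ fixed and the means in a fixed cube, we study the minimax separation radius $\eps_n$ for testing that all means lie in a given closed semialgebraic set $V$. We prove that $\log(1/\eps_n)$ has order $\log n$ if $V$ is algebraic, order $\log n/\log\log n$ if $V$ is locally analytic but not algebraic, and smaller order otherwise. For two studies, the last order is $\log\log n$. For algebraic local complete intersections with no component confined to the boundary of the cube, the radius in average distance is $n^{-1/(4\lambda)+o(1)}$, where $\lambda$ is the {\L}ojasiewicz exponent. A debiased sum of squared constraints attains this rate. For an explicit hypothesis on three studies such tests are polynomially suboptimal, and an optimal test uses a nonnegative polynomial that is not a sum of squares. For the $T$-score with at most $s\ge\sqrt n$ shared signals and means bounded by $L\ge1$, the smallest detectable score has order $Ls^{1/2}n^{1/4}$.
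\end{abstract}

\section{Introduction}

\subsection{Testing patterns of genetic sharing from summary data}

Association studies of diseases and of gene expression usually report one $z$-score per variant. With $d$ independent studies and $n$ unlinked variants, these scores are modelled as independent vectors
\[
x_i\sim N(\vt_i,\mathbf I_d),\qquad \vt_i\in B=[-L,L]^d,\qquad i=1,\dots,n.
\]
When $L$ is fixed, no single $\vt_i$ can be estimated consistently. Evidence about how the traits are related has to be pooled over variants.

For $d=2$ and $\vt_i=(\theta_i,\mu_i)$, Ma, Cai and Li \cite{MCL} proposed the $T$-score $T=\sum_i|\theta_i\mu_i|$ as a measure of shared signal. Suppose that at most $s\asymp n^\beta$ variants affect both traits, with $1/2<\beta<1$, and that $L\gtrsim\sqrt{\log n}$. They showed that the minimax error in estimating $T$ then has order $Ls/\sqrt{\log n}$, and they left tests and confidence intervals for $T$ as open problems.

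The hypothesis $T=0$ is one of many with the same form. That shared effects always agree in sign means $\theta_i\mu_i\ge0$ for all $i$. That each variant acts through one of several known pathways means that $\vt_i$ lies on a union of lines. Proportional colocalization at every locus means that each of $n$ small matrices has rank at most one. Some of these hypotheses can be tested with polynomial accuracy, and others only with logarithmic accuracy. This paper identifies the property of the hypothesis that decides the matter.

Let $V\subsetneq B$ be nonempty, closed and semialgebraic, that is, described by finitely many polynomial equations and inequalities. A \emph{discrepancy} is a continuous semialgebraic function $\ell:B\to[0,\infty)$ with zero set $V$. Examples are $\dist(\cdot,V)$ and, for the axes, $|\theta\mu|$. We test
\begin{equation}\label{eq:test}
H_0:\ \vt_i\in V\text{ for all }i\qquad\text{against}\qquad H_1:\ \frac1n\sum_{i=1}^n\ell(\vt_i)\ge\eps .
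\end{equation}
A test \emph{succeeds at $\eps$} if its largest type I error and its largest type II error sum to at most $1/4$. The \emph{separation radius} $\eps_n$ is the infimum of those $\eps$ at which some test succeeds.

\subsection{Three kinds of null hypotheses}

Let $I$ be the ideal of real polynomials vanishing on $V$. Let $f=(f_1,\dots,f_r)$ generate $I$, and let $X=\{z\in\C^d:f(z)=0\}$.

We call $V$ \emph{algebraic} if $V=X\cap B$. We call it \emph{analytic} if every point of $B$ has a neighborhood $U\subset\R^d$ and a real analytic $g$ on $U$ such that $V\cap U=\{g=0\}\cap B$. Algebraic sets are analytic.

We say that $V$ has a \emph{loose end} if some real analytic arc $\gamma:(-1,1)\to B$ satisfies $\gamma(t)\in V$ exactly for $t\le0$. A set with a loose end is not analytic. Finally, $V$ is \emph{conic} if it is the intersection of $B$ with a closed cone with vertex $0$.

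The axes are algebraic, and $\{\theta\mu\ge0\}$ has a loose end. For an intermediate case, take $L=3$. The cubic $\mu^2=\theta^2(\theta-1)$ consists of a smooth branch and an isolated point at the origin. The branch alone is analytic. It is not algebraic, because every polynomial vanishing on it also vanishes at the origin.

\subsection{Related works}

For a point or a linear subspace, the radius $n^{-1/4}$ and its sparse versions are classical \cite{Bar,IS}. For positivity constraints, Juditsky and Nemirovski \cite{JN} and Blanchard, Carpentier and Gutzeit \cite{BCG} showed that testing is nearly as hard as estimation. Kania et al.\ \cite{KMWB} studied null hypotheses that are norm balls. Simultaneous signals in two sparse sequences were considered in \cite{ZCC} and by Cai and Tan \cite{CT}, who used the functional $\sum_i\theta_i^2\mu_i^2$. These works treat particular null sets.

Drton \cite{Dr} showed how singularities affect likelihood ratio tests when all observations share one parameter. In \eqref{eq:test} each observation has its own. Tests of the manifold hypothesis \cite{FMN}, and an algebraic version \cite{Ta}, concern classes of smooth sets with controlled geometry. Estimating an unknown manifold under Gaussian noise is possible only at a logarithmic rate \cite{GPVW}.

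Several of our tools are borrowed. The duality between moment matching and polynomial approximation comes from \cite{LNS,CL}, and is developed in general in \cite{PW}. Debiasing a squared defining equation is the idea of adjusted least squares \cite{KMV}, and nonnegative polynomials vanishing on a finite set appear in the analysis of mixtures \cite{WY}. We use Sadullaev's inequality for polynomials on varieties \cite{Sa} and an accessibility argument of Ple\'sniak \cite{Pl}. The relation between double vanishing and sums of squares goes back to Hilbert; see \cite{BIK}.

\subsection{Main contributions}

For fixed $d$ and $L$, we show that the three kinds of null sets give three different orders of $\log(1/\eps_n)$ (Theorem~\ref{th:tri}). In particular, a semialgebraic hypothesis can be tested at a polynomial rate if and only if it is algebraic.

For every algebraic set we determine the exponent within a factor of two. Under two further conditions, which allow arbitrary isolated singularities, we prove that the exact exponent exists and is rational. One test of fixed degree then attains it for all discrepancies at once (Theorem~\ref{th:exact}). We also show that sums of squared constraints can give the wrong exponent (Section~2.4). Finally, we solve the testing problem of \cite{MCL} for independent scores, $s\ge\sqrt n$ and $L\ge1$ (Section~2.5).

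\section{Minimax Optimal Testing of Semialgebraic Hypotheses}

\subsection{Minimax lower bounds}

Write $\|G\|_E=\sup_E|G|$ and
\[
\kappa_n=\log n/\log\log n .
\]
Outside Section~2.5, the quantities $d,L,V,\ell$ are fixed, and the positive constants $c,C$ may depend on them. All bounds involving $n$ are for sufficiently large $n$.

If $V$ is algebraic, the function $t\mapsto\max\{\ell(z):z\in B,\ |f(z)|\le t\}$ is semialgebraic, is positive for $t>0$, and tends to zero with $t$. Hence
\begin{equation}\label{eq:loj}
\max\{\ell(z):z\in B,\ |f(z)|\le t\}\asymp t^{1/\lambda}\qquad(t\downarrow0)
\end{equation}
for a rational $\lambda>0$, the \emph{{\L}ojasiewicz exponent}. It does not depend on the generators, and $\lambda\ge1$ when $\ell$ is the distance.

Recall that $X$ is a \emph{local complete intersection} (l.c.i.) at a point if its ideal there is generated by as many functions as its codimension. Some results use the following conditions.
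\begin{itemize}
\item[(C1)] Every polynomial vanishing on $V\cap\operatorname{int}B$ vanishes on $V$.
\item[(C2)] $X$ is an l.c.i.\ at all but finitely many points.
\end{itemize}
Condition (C1) excludes components confined to the boundary of the cube. Condition (C2) holds whenever $X$ has finitely many singular points, and so for every algebraic $V$ when $d\le2$. Suppose that $V$ is the zero set in $B$ of a product of distinct irreducible polynomials, each changing sign in $B$. Then this product generates $I$, condition (C1) holds, and $X$ is everywhere an l.c.i., however singular it is.

\begin{theorem}\label{th:lower}
\begin{enumerate}
\item If $V$ is algebraic, then $\eps_n\ge e^{-C\kappa_n}n^{-\min\{1/(2\lambda),\,1/2\}}$. If also (C1) holds and $X$ is everywhere an l.c.i., then $\eps_n\ge e^{-C\kappa_n}n^{-\min\{1/(4\lambda),\,1/2\}}$.
\item If $V$ is not algebraic, then $\eps_n\ge e^{-C\kappa_n}$.
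\item If $V$ is not analytic, then $\eps_n\ge e^{-o(\kappa_n)}$. If in addition $d\le2$, or $V$ is conic, or $V$ has a loose end, then $\eps_n\ge(\log n)^{-C}$.
\end{enumerate}
\end{theorem}

\subsection{Optimal tests via nonnegative polynomials}

Let $G$ be a polynomial of degree at most $k$, where $k\ge1$. Form $\widehat G$ by replacing each monomial with the corresponding product of Hermite polynomials. For $x\sim N(\vt,\mathbf I_d)$ and $\vt\in B$,
\begin{equation}\label{eq:var}
\E\widehat G(x)=G(\vt),\qquad \Var\widehat G(x)=\sum_{\alpha\ne0}\frac{\{\partial^\alpha G(\vt)\}^2}{\alpha!}\le A_k^2\|G\|_B^2,\qquad A_k=(C_0k)^{k/2},
\end{equation}
where $C_0$ depends on $d$ and $L$. For $0<\delta\le1$, define
\[
\cG_k(\delta)=\{G:\ \deg G\le k,\quad 0\le G\le1/\delta\text{ on }B,\quad G\le1\text{ on }V\}.
\]
Put $\delta_{k,n}=A_k/\sqrt n$, and suppose that $\delta_{k,n}\le1$. For $G\in\cG_k(\delta_{k,n})$, let $\phi_G$ reject $H_0$ when $n^{-1}\sum_i\widehat G(x_i)\ge4$. This statistic has variance at most one, and its mean under $H_0$ is at most one. By Chebyshev's inequality,
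\begin{equation}\label{eq:power}
\phi_G\text{ has level }1/9,\text{ and power at least }8/9\text{ whenever }\frac1n\sum_iG(\vt_i)\ge7 .
\end{equation}

We mainly use two choices of $G$. The \emph{sum-of-squares test} takes $k=\deg|f|^2$ and $G=|f|^2/(\delta_{k,n}\|f\|_B^2)$. The \emph{centroid test of degree $k$} takes $G$ to be the center of mass of the convex body $\cG_k(\delta_{k,n})$. Neither depends on $\ell$. The reason for the second choice is that, up to a dimensional factor, the centroid dominates every member of the body at every point of $B$.

\subsection{Theoretical properties and minimax optimality}

\begin{theorem}\label{th:upper}
\begin{enumerate}
\item If $V$ is algebraic, the sum-of-squares test succeeds at $Cn^{-\min\{1/(4\lambda),\,1/2\}}$.
\item If $V$ is analytic, a centroid test of degree $k\asymp\kappa_n$ succeeds at $e^{-c\kappa_n}$.
\item For every $V$, some test $\phi_G$ succeeds at $(\log n)^{-c}$.
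\end{enumerate}
\end{theorem}

Theorems~\ref{th:lower} and \ref{th:upper} together give our main result.

\begin{theorem}\label{th:tri}
Fix $d$, $L$, a nonempty closed semialgebraic $V\subsetneq B$ and a discrepancy $\ell$. Then
\[
\log(1/\eps_n)\ \begin{cases}
\asymp\log n,&\text{if $V$ is algebraic},\\
\asymp\log n/\log\log n,&\text{if $V$ is analytic but not algebraic},\\
=o(\log n/\log\log n),&\text{if $V$ is not analytic}.
\end{cases}
\]
In the last case, $\log(1/\eps_n)\asymp\log\log n$ if $d\le2$, or $V$ is conic, or $V$ has a loose end.
\end{theorem}

The three cases are exclusive and exhaustive, so each order characterizes its class. In the first case we can say more.

\begin{theorem}\label{th:exact}
Let $V$ be algebraic and satisfy (C1) and (C2). There is a degree $D$, not depending on $\ell$, with the following property. For every discrepancy $\ell$ there is a rational $a\in(0,1/2]$ such that
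\[
e^{-C\kappa_n}n^{-a}\le\eps_n\le Cn^{-a},
\]
and the centroid test of degree $D$ succeeds at $Cn^{-a}$. If $X$ is everywhere an l.c.i., then $a=\min\{1/(4\lambda),1/2\}$, and the sum-of-squares test attains this exponent as well.
\end{theorem}

Table~\ref{tab} gives examples. Its third and fourth rows show that the difficulty is not a local property of $V$. Removing one isolated point from the null set destroys the polynomial rate. Means placed at that point can be concealed by rearranging the means on the distant branch.

\begin{table}[ht]
\centering
\caption{Separation radii for $d=2$, $L=3$ and $\ell=\dist(\cdot,V)$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\hline
Null set & Type & $\eps_n$\\
\hline
$m$ distinct lines through the origin & algebraic, $\lambda=m$ & $n^{-1/(4m)+o(1)}$\\
$\mu^2=\theta^3$ & algebraic, $\lambda=3$ & $n^{-1/12+o(1)}$\\
$\mu^2=\theta^2(\theta-1)$ & algebraic, $\lambda=2$ & $n^{-1/8+o(1)}$\\
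$\mu^2=\theta^2(\theta-1)$, origin removed & analytic only & $n^{-\Theta(1/\log\log n)}$\\
$\theta\mu\ge0$ & loose end & $(\log n)^{-\Theta(1)}$\\
\hline
\end{tabular}
\end{table}

\subsection{Scale-invariant hypotheses and the limits of sums of squares}

For several conic hypotheses the radius can be found up to constants. The first two below express partial conjunction and, with $m=2$, proportional colocalization. The third says that an active variant affects at least two of three traits, with all its nonzero effects equal in size.

\begin{theorem}\label{th:cones}
Let $\ell=\dist(\cdot,V)$.
\begin{enumerate}
\item If $V$ consists of the points of $B$ with fewer than $m$ nonzero coordinates, $1\le m\le d$, then $\eps_n\asymp n^{-1/(4m)}$. The same holds for $d_1\times d_2$ matrices of rank less than $m$, where $1\le m\le\min\{d_1,d_2\}$.
\item Let $d=3$, and let $V$ be the part in $B$ of the ten lines spanned by $(1,\pm1,\pm1)$, $(1,\pm1,0)$, $(1,0,\pm1)$ and $(0,1,\pm1)$. Then $\eps_n\asymp n^{-1/12}$. However, let $F\ne0$ be any fixed sum of squares of polynomials in $I$. No sequence of tests that reject for large values of $\sum_i\widehat F(x_i)$ succeeds at $\eps=o(n^{-1/16})$.
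\end{enumerate}
\end{theorem}

The optimal test in part 2 debiases Robinson's polynomial \cite{Ro}, a classical nonnegative form that is not a sum of squares. Thus the last sentence of Theorem~\ref{th:exact} needs its hypothesis.

\subsection{Tests and confidence intervals for the $T$-score}

We now let $L$ vary with $n$. Following \cite{MCL}, let $D^\infty(s,L)$ consist of the pairs $(\theta,\mu)\in[-L,L]^{2n}$ with $\theta_i\mu_i\ne0$ for at most $s$ indices. Define
\[
g(u)=\int_0^1\frac{1-e^{w^2/2}\cos(wu)}{w^2}\,dw,\qquad \widehat\Psi=\sum_{i=1}^ng(x_{i1})g(x_{i2}).
\]
The debiased cosine is taken from work on null proportions \cite{Jin}.

\begin{theorem}\label{th:T}
Let $L\ge1$ and $\sqrt n\le s\le n$, and put $\rho=Ls^{1/2}n^{1/4}$. The following hold over $D^\infty(s,L)$, for large $n$ and with absolute constants.
\begin{enumerate}
\item Rejecting when $\widehat\Psi\ge C_1L\sqrt n$ succeeds for $T=0$ against $T\ge C\rho$. No test succeeds for $T=0$ against $T\ge c\rho$.
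\item Among intervals for $T$ with coverage at least $95\%$ on $D^\infty(s,L)$, the smallest possible maximal expected length over $\{T=0\}$ has order $\rho$.
\end{enumerate}
\end{theorem}

The test does not use $s$. For $s\asymp n^\beta$ with $\beta>1/2$ and $L\gtrsim\sqrt{\log n}$, it detects scores that are polynomially smaller than the minimax estimation error.

\section{Discussion}

Two cases are not fully resolved. First, when (C1) or (C2) fails, our general results only place the exponent between $\min\{1/(4\lambda),1/2\}$ and $\min\{1/(2\lambda),1/2\}$, and we have not proved that a limiting exponent exists. Second, for $d\ge3$, a non-analytic set need not be conic or have a loose end. For the remaining sets we prove only that $\log\log n\lesssim\log(1/\eps_n)=o(\kappa_n)$.

All results assume independent variants, a known noise covariance and a specified null set. Apart from Theorem~\ref{th:T}, they also assume a fixed bound on the means. Linkage disequilibrium and null sets with unknown coefficients are natural next steps.

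\newpage
\appendix
\begin{center}{\Large\scshape Supplement: Proofs}\end{center}

We use the following standard facts \cite{BCR,BM}.
\begin{itemize}
\item A semialgebraic set is a finite union of connected semialgebraic real analytic submanifolds, called cells. The complex Zariski closure $X_S$ of a cell $S$ is irreducible, of complex dimension $\dim S$.
\item A point in the closure of a semialgebraic set is $\gamma(0)$ for a real analytic arc $\gamma$ that lies in the set for small $t>0$ (curve selection).
\item A positive semialgebraic function of $t$ is asymptotic to $ct^b$ as $t\downarrow0$, with $b$ rational.
\item If $h_1,h_2$ are continuous subanalytic functions on a compact subanalytic set and $h_1^{-1}(0)\subset h_2^{-1}(0)$, then $|h_1|\ge c|h_2|^A$ for some $A\ge1$ ({\L}ojasiewicz's inequality). In particular, $\ell$ is H\"older continuous.
\end{itemize}
Write $R$ for the diameter of $B$. The one-variable Bernstein--Walsh inequality, applied in each coordinate, gives
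\begin{equation}\label{eq:bw}
\|G\|_K\le C_K^k\|G\|_B\qquad(\deg G\le k,\ K\subset\C^d\text{ compact}).
\end{equation}
Cauchy's estimates then give $|\partial^\alpha G|\le\alpha!\,C^k\|G\|_B$ on $B$. Since $\alpha!\le k^k$ for $|\alpha|\le k$, this proves the inequality in \eqref{eq:var}.

All bounds are organized around the quantities
\[
\Lambda_k(z,\delta)=\max_{G\in\cG_k(\delta)}G(z)\in[1,1/\delta],\qquad
\omega_k(\delta)=\sup_{z\in B}\frac{\ell(z)}{\Lambda_k(z,\delta)} .
\]

\section{Proofs of the Minimax Lower Bounds}

We state two propositions, which are proved in Section~\ref{sec:props}. Put $k_n=\lceil2\kappa_n\rceil$.

\begin{proposition}\label{pr:dual}
For large $n$, $\eps_n\ge c\,\omega_{k_n}(n^{-1/2})$.
\end{proposition}

\begin{proposition}\label{pr:growth}
The following hold for all $k\ge1$ and $0<\delta\le1$, with constants independent of $k$ and $\delta$.
\begin{enumerate}
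\item[(a)] $\Lambda_k(z,\delta)\le C^k(1+|f(z)|/\delta)$ for all $z\in B$.
\item[(b)] Under (C1) and (C2) there is a fixed $D$ such that $\Lambda_k(z,\delta)\le C^k\Lambda_D(z,\delta)$ for all $z\in B$. If moreover $X$ is everywhere an l.c.i., then $\Lambda_k(z,\delta)\le C^k(1+|f(z)|^2/\delta)$.
\item[(c)] If $V$ is not analytic, then for each $\eta>0$ there is a fixed $z\in B\setminus V$ with $\Lambda_k(z,\delta)\le e^{\eta k}$.
\item[(d)] If $V$ has a loose end, or is conic and not algebraic, there are $z_k\in B$ with $\Lambda_k(z_k,\delta)\le C$ and $\ell(z_k)\ge ck^{-C}$.
\end{enumerate}
\end{proposition}

\subsection{Proof of Theorem~\ref{th:lower}}

We apply Proposition~\ref{pr:dual}, with $k=k_n$ and $\delta=n^{-1/2}$ throughout.

\emph{Part 1.} Since $\Lambda_k\le1/\delta$, we always have $\eps_n\ge cn^{-1/2}$. By \eqref{eq:loj}, some $z$ has $|f(z)|\le\delta$ and $\ell(z)\ge c\delta^{1/\lambda}$. Proposition~\ref{pr:growth}(a) then gives $\eps_n\ge e^{-C\kappa_n}n^{-1/(2\lambda)}$. In the l.c.i.\ case, take instead $z$ with $|f(z)|\le\delta^{1/2}$ and $\ell(z)\ge c\delta^{1/(2\lambda)}$, and use (b).

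\emph{Part 2.} There is a point $z\in B\setminus V$ with $f(z)=0$. Apply (a) at this point.

\emph{Part 3.} By (c), $\limsup_n\kappa_n^{-1}\log(1/\eps_n)\le2\eta$ for every $\eta>0$. If $V$ is conic or has a loose end, apply (d). It remains to show that, for $d\le2$, a set without a loose end is analytic.

Suppose first that $V$ has an interior point, and join it by a segment to a point of $B\setminus V$. The segment meets $V$ in finitely many points and closed intervals. The end of the first interval gives a loose end.

Hence $V$ has empty interior. If $d=1$, it is finite and so analytic. If $d=2$, fix $p\in V$. If $p$ is isolated, $|z-p|^2$ is a local equation. Otherwise $V$ is, near $p$, a finite union of half-branches of an algebraic curve. By Puiseux's theorem, each lies on a real branch that is both the image of an injective analytic arc through $p$ and the real zero set of an analytic function. Near $p$, the other half of that branch lies in $V$, outside $B$, or in $B\setminus V$. The last case would be a loose end. So the product of these analytic functions is a local equation for $V$ in $B$. At points outside $V$, take $g=1$. \qed

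\section{Proofs of the Upper Bounds and Exact Rates}

Let $N=\binom{k+d}{d}$. The set $\cG_k(\delta)$ is a convex body in an $N$-dimensional space, since it is compact and contains a neighborhood of the constant $1/2$. Let $G^*$ be its centroid. By Minkowski's centroid theorem, $G^*-(G-G^*)/N$ belongs to the body whenever $G$ does. This polynomial is nonnegative on $B$, so $G^*\ge G/(N+1)$ there. Consequently
\[
G^*(z)\ge\frac{\Lambda_k(z,\delta)}{N+1}\ge\frac{\ell(z)}{(N+1)\,\omega_k(\delta)}.
\]
By \eqref{eq:power},
\begin{equation}\label{eq:cent}
\text{the centroid test of degree $k$ succeeds at }\ 7(N+1)\,\omega_k(\delta_{k,n}).
\end{equation}

\subsection{Proof of Theorem~\ref{th:upper}}

\emph{Part 1.} Put $b=\min\{1,1/(2\lambda)\}$. By \eqref{eq:loj}, $\ell\le C|f|^{2b}$ on $B$. Jensen's inequality gives
\[
\frac1n\sum_i\ell(\vt_i)\le C\Big(\frac1n\sum_i|f(\vt_i)|^2\Big)^b .
\]
The condition in \eqref{eq:power} is $n^{-1}\sum_i|f(\vt_i)|^2\ge Cn^{-1/2}$. It therefore holds under $H_1$ when $\eps\ge C'n^{-b/2}$.

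\emph{Part 2.} Fix $p\in B$ and a local equation $g$ at $p$. Let $P_m$ be its Taylor polynomial of degree $m\ge1$. For a small $r_1>0$, we have $|P_m-g|\le C2^{-m}$ on the ball $|z-p|\le r_1$. Also $\|P_m\|_B\le C^m$. Put
\[
w_m(z)=(1-|z-p|^2/R^2)^{jm}.
\]
Choose the integer $j$ so large that $w_mP_m^2\le4^{-m}$ on the part of $B$ outside this ball. Then choose $0<r_2\le r_1$ so small that $w_m\ge2^{-m}$ for $|z-p|\le r_2$. Neither choice depends on $m$.

For a small $c$, the polynomial $c4^mw_mP_m^2$ is at most $1$ on $V$ and lies in $[0,4^m]$ on $B$. It thus belongs to $\cG_k(\delta)$ when $k\ge(2j+2)m$ and $\delta\le4^{-m}$. Let $z\in B$ and $|z-p|\le r_2$. Since $g^2\le2P_m^2+C4^{-m}$ and $\Lambda_k\ge1$, {\L}ojasiewicz's inequality gives
\[
\Lambda_k(z,\delta)\ge c\,2^mg(z)^2\ge c'2^m\ell(z)^A,\qquad A\ge1 .
\]
Finitely many balls of this kind cover $B$. So, with $k=j_0m$ for a fixed integer $j_0$, the bound holds throughout $B$. Using $\Lambda_k\ge\Lambda_k^{1/A}$, we get $\omega_k(\delta)\le C2^{-m/A}$.

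Take $m=\lfloor c\kappa_n\rfloor$, with $c$ so small that $\delta_{k,n}\le4^{-m}$. Since $N$ is polynomial in $m$, \eqref{eq:cent} proves the claim.

\emph{Part 3.} Let $\ell$ be H\"older of order $b$, and put $k=\lfloor\kappa_n/2\rfloor$. By Jackson's theorem there is a polynomial $P$ of degree at most $k$ with $\|P-\ell\|_B\le\eta:=Ck^{-b}$. The polynomial $G=(P+\eta)/(2\eta)$ is at most $1$ on $V$, and $\ell/(2\eta)\le G\le Ck^b$ on $B$. As $\delta_{k,n}=n^{-1/4+o(1)}$, we have $G\in\cG_k(\delta_{k,n})$. By \eqref{eq:power}, $\phi_G$ succeeds at $14\eta$. \qed

\subsection{Proof of Theorem~\ref{th:exact}}

Take $D$ from Proposition~\ref{pr:growth}(b). Together with Proposition~\ref{pr:dual} and \eqref{eq:cent}, that result gives
\[
e^{-C\kappa_n}\omega_D(n^{-1/2})\le\eps_n\le C\omega_D(A_Dn^{-1/2}).
\]
The function $\omega_D$ is defined by quantifying over points of semialgebraic sets and over finitely many coefficients. By the Tarski--Seidenberg theorem it is semialgebraic. Hence $\omega_D(\delta)\asymp\delta^{2a}$ for a rational $a$. We have $a\le1/2$ because $\Lambda_D\le1/\delta$, and $a>0$ by part 1 of Theorem~\ref{th:upper}. The value of $a$ in the l.c.i.\ case follows from the first parts of Theorems~\ref{th:lower} and \ref{th:upper}. \qed

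\subsection{Proof of Theorem~\ref{th:cones}}

We use the following lemma, proved in Section~\ref{sec:lemmas}.

\begin{lemma}\label{le:chi}
Let $v\in V$ and $z\in B$. Let $\nu_0$ and $\nu_1$ be probability measures on $V$ and on $B$, with $\nu_1(\{z\})\ge\pi\ge n^{-1/2}$. Put $m_\alpha=\int(y-v)^\alpha\,d(\nu_1-\nu_0)(y)$. If $\sum_\alpha m_\alpha^2/\alpha!\le M/n$, then $\eps_n\ge c\pi\ell(z)$ for $n\ge n_0$, where $c$ and $n_0$ depend only on $M$.
\end{lemma}

If both measures are supported within distance $t$ of $v$, then with $\Delta=\nu_1-\nu_0$,
\begin{equation}\label{eq:tail}
\sum_{|\alpha|=j}\frac{m_\alpha^2}{\alpha!}=\frac1{j!}\iint\langle y-v,y'-v\rangle^j\,d\Delta(y)\,d\Delta(y')\le\frac{4t^{2j}}{j!}.
\end{equation}

In each example $V=Z\cap B$ for a cone $Z$. On $B$ we have $\ell\asymp\dist(\cdot,Z)$, because a nearest point of $Z$ can be shrunk into $B$ at a comparable cost. We will exhibit an integer $D$ and two objects:
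\begin{enumerate}
\item[(i)] a form $F$ of degree $D$, vanishing on $Z$, with $F\ge c\dist(\cdot,Z)^D$;
\item[(ii)] finitely supported probability measures $\nu_0,\nu_1$ with equal moments of degree less than $D$, such that $\nu_0(Z)=1$ and $\nu_1(Z)<1$.
\end{enumerate}
By \eqref{eq:power} and Jensen's inequality, (i) gives $\eps_n\le Cn^{-1/(2D)}$. Now scale the measures in (ii) by $n^{-1/(2D)}$. By \eqref{eq:tail}, Lemma~\ref{le:chi} applies with $v=0$ and a constant $\pi$. It gives $\eps_n\ge cn^{-1/(2D)}$.

\emph{Part 1.} Take $D=2m$. Let $F$ be the sum of the squared products of $m$ distinct coordinates, or the sum of the squared $m\times m$ minors. Let $\tau$ be the $m$th largest absolute coordinate or singular value. Then $F\ge\tau^{2m}$ and $\dist(\cdot,Z)\asymp\tau$, which gives (i).

For (ii), place the signed measure $(\frac12\delta_1+\frac12\delta_{-1}-\delta_0)^{\otimes m}$ on the first $m$ coordinates or diagonal entries. Here $\delta_y$ denotes a point mass. All its moments of degree less than $2m$ vanish. Its negative part lies on $Z$, and its positive part does not. Normalize these two parts.

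\emph{Part 2.} Take $D=6$. With $(u_1,u_2,u_3)=(z_1^2,z_2^2,z_3^2)$, Robinson's form is
\[
F_*=u_1(u_1-u_2)(u_1-u_3)+u_2(u_2-u_1)(u_2-u_3)+u_3(u_3-u_1)(u_3-u_2).
\]
It is symmetric. For $u_1\ge u_2\ge u_3\ge0$ it equals
\[
(u_1-u_2)^2(u_1+u_2-u_3)+u_3(u_1-u_3)(u_2-u_3).
\]
So $F_*\ge0$, with zero set $Z$. Near $z=(1,1,1)$ it is comparable to $\sum_{i<j}(u_i-u_j)^2$, and near $z=(1,1,0)$ to $(u_1-u_2)^2+z_3^2$. By symmetry and homogeneity,
\[
F_*(z)\ge c|z|^4\dist(z,Z)^2\ge c\dist(z,Z)^6 .
\]

For (ii), use uniform measures on orbits of the signed permutations. The invariant polynomials of degree at most five are spanned by $1$, $|z|^2$, $|z|^4$ and $\sum_jz_j^4$. On the unit sphere, $Z$ consists of two orbits, on which $\sum_jz_j^4$ equals $1/3$ and $1/2$. Let $\nu_0$ be their equal mixture. Let $\nu_1$ be the orbit of a unit vector with $\sum_jz_j^4=5/12$.

Finally, we show that no nonzero cubic form vanishes on $Z$. By sign symmetry it suffices to consider $z_1z_2z_3$ and $z_1(b_1z_1^2+b_2z_2^2+b_3z_3^2)$. The first is nonzero at $(1,1,1)$. For the second we would need $b_1+b_2=b_1+b_3=b_1+b_2+b_3=0$, which forces all $b_j=0$.

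Since $I$ is homogeneous, its members vanish to order at least four at the origin. Any sum of their squares therefore satisfies $F(z)\le C|z|^8$ on $B$. Fix $z\notin Z$ and take all $\vt_i=t_nz$, where $t_n=o(n^{-1/16})$ is large enough for $H_1$ to hold. Then $\sqrt nF(t_nz)\to0$. By Lyapunov's theorem, $n^{-1/2}\sum_i\widehat F(x_i)$ has the same nondegenerate normal limit as it has when all $\vt_i=0$. For any thresholds, the two error probabilities thus sum to $1+o(1)$. \qed

\subsection{Proof of Theorem~\ref{th:T}}

For $u\sim N(\theta,1)$,
\[
\psi(\theta):=\E g(u)=\int_0^1\frac{1-\cos(w\theta)}{w^2}\,dw\asymp\min\{\theta^2,|\theta|\}.
\]
The derivative $g'(u)=\int_0^1e^{w^2/2}w^{-1}\sin(wu)\,dw$ is bounded, since both the sine integral and $(e^{w^2/2}-1)/w$ are bounded. The Gaussian Poincar\'e inequality gives $\Var g(u)\le C$. Hence $\widehat\Psi$ is unbiased for $\Psi=\sum_i\psi(\theta_i)\psi(\mu_i)$, with variance at most $CL^2n$.

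Considering whether each of $|\theta|$ and $|\mu|$ exceeds one shows that
\[
|\theta\mu|\le C\big\{\sqrt{L\psi(\theta)\psi(\mu)}+\psi(\theta)\psi(\mu)\big\}.
\]
At most $s$ terms are nonzero, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:TPsi}
T\le C(\sqrt{Ls\Psi}+\Psi).
\end{equation}
If $T=0$, then $\Psi=0$. If $\Psi\le2C_1L\sqrt n$, then \eqref{eq:TPsi} and $s\ge\sqrt n$ give $T\le C'\rho$. Chebyshev's inequality now proves the upper bound in part 1. For part 2, let $\overline T$ be the right side of \eqref{eq:TPsi} with $\Psi$ replaced by $(\widehat\Psi+C_1L\sqrt n)_+$. For large $C_1$, the interval $[0,\overline T]$ has the required coverage, and $\E\overline T\le C\rho$ when $T=0$.

For the lower bounds, fix $\mu_i=L$ for all $i$. Under the null take $\theta=0$. Under the alternative, let the $\theta_i$ be independent, equal to $\pm h$ with probability $s/(4n)$ each and to zero otherwise. Here $h^2=b\sqrt n/s\le1$, with $b$ a small constant. The $\chi^2$ divergence per coordinate is
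\[
\{s/(2n)\}^2\{\cosh(h^2)-1\}\le b^2/(4n).
\]
So the total variation distance is at most $1/4$ for small $b$. With probability tending to one, the number of nonzero $\theta_i$ lies in $[s/4,s]$, and then $T\ge\sqrt b\,\rho/4$. This proves the lower bound in part 1.

Suppose that an interval with $95\%$ coverage had expected length at most $c\rho/20$ whenever $T=0$. Reject when it meets $[c\rho,\infty)$. The two errors are at most $0.1$ and $0.05$, contrary to part 1. \qed

\section{Proofs of Propositions 1--2}\label{sec:props}

\subsection{Proof of Proposition~\ref{pr:dual}}

Let $k=k_n$ and $\delta=n^{-1/2}$. Fix $z\in B$ and $v\in V$, and put $\pi=1/\Lambda_k(z,\delta)\in[\delta,1]$. A nonzero polynomial $G$ of degree at most $k$ that is nonnegative on $B$ belongs to $\cG_k(\delta)$ after division by $\max\{\|G\|_V,\delta\|G\|_B\}$. Therefore
\begin{equation}\label{eq:key}
\pi G(z)\le\|G\|_V+\delta\|G\|_B .
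\end{equation}
Let $\mathcal B$ be the set of polynomials $G(y)=\sum_{|\alpha|\le k}g_\alpha(y-v)^\alpha$ with $\sum_\alpha\alpha!\,g_\alpha^2\le1$. By the Cauchy--Schwarz inequality, $\|G\|_B\le e^{R^2/2}$ on $\mathcal B$. Applying \eqref{eq:key} to $G-\min_BG$ gives
\[
\pi G(z)+(1-\pi)\min_BG-\max_VG\le2e^{R^2/2}\delta\qquad(G\in\mathcal B).
\]
The left side is the minimum of $\int G\,d(\nu_1-\nu_0)$ over probability measures $\nu_0$ on $V$ and $\nu_1$ on $B$ with $\nu_1(\{z\})\ge\pi$. The integral is bilinear, and the sets involved are convex and compact. By the minimax theorem, one pair $(\nu_0,\nu_1)$ satisfies the bound for all $G\in\mathcal B$. In the notation of Lemma~\ref{le:chi}, this says
\[
\sum_{|\alpha|\le k}m_\alpha^2/\alpha!\le4e^{R^2}/n .
\]
Since $k_n!=n^{2+o(1)}$, \eqref{eq:tail} shows that the remaining terms sum to at most $1/n$ for large $n$. Lemma~\ref{le:chi} gives $\eps_n\ge c\ell(z)/\Lambda_k(z,\delta)$, uniformly in $z$. \qed

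\subsection{Proof of Proposition~\ref{pr:growth}}

We need three lemmas. The first carries bounds from $V$ to $X$, and the second carries them from $X$ to the whole cube.

\begin{lemma}\label{le:sad}
There is a compact $V_0\subset V$ such that, for every compact $K\subset\C^d$ and every polynomial $G$ of degree at most $k$, $\|G\|_{X\cap K}\le C_K^k\|G\|_{V_0}$. Under (C1) one can take $V_0\subset\operatorname{int}B$.
\end{lemma}

\begin{lemma}\label{le:div}
There are a compact $K\subset\C^d$ and a constant $C$ such that every real polynomial $G$, of any degree, satisfies
\begin{equation}\label{eq:div1}
|G|\le C\big(\|G\|_{X\cap K}+\|G\|_K|f|\big)\quad\text{on }B.
\end{equation}
Under (C2) there are also fixed $g_1,\dots,g_q\in I$ such that, for some real $c_j$ with $|c_j|\le C\|G\|_K$,
\begin{equation}\label{eq:div2}
\Big|G-\sum_jc_jg_j\Big|\le C\big(\|G\|_{X\cap K}+\|\nabla G\|_{X\cap K}|f|+\|G\|_K|f|^2\big)\quad\text{on }B.
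\end{equation}
If $X$ is everywhere an l.c.i., one can take $q=0$.
\end{lemma}

\begin{lemma}\label{le:cont}
Let $\Phi(z)=\sup\{k^{-1}\log|G(z)|:\ k\ge1,\ \deg G\le k,\ \|G\|_V\le1\}$. Every $p\in V$ has a neighborhood $U\subset\C^d$ and a complex analytic subset $W$ of $U$, containing $V\cap U$, such that $\Phi(z)\to0$ as $z\to p$ in $W$.
\end{lemma}

Let $G\in\cG_k(\delta)$.

\emph{Part (a).} Insert Lemma~\ref{le:sad} and \eqref{eq:bw} into \eqref{eq:div1}.

\emph{Part (b).} Nonnegativity controls the gradient on $V_0$. Let $t_0>0$ be the distance from $V_0$ to the boundary of $B$. The second derivatives of $G$ on $B$ are at most $C^k/\delta$. For $y\in V_0$, a unit vector $e$ and $t=t_0\sqrt\delta$,
\[
0\le G(y-te)\le1-t\,e^\top\nabla G(y)+C^kt^2/\delta .
\]
Thus $\|\nabla G\|_{V_0}\le C^k\delta^{-1/2}$. By Lemma~\ref{le:sad}, a bound of the same form holds on $X\cap K$.

Put $P=\sum_jc_jg_j$. Since $2|f|\delta^{-1/2}\le1+|f|^2/\delta$, inequality \eqref{eq:div2} gives, for some $M=C^k$,
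\[
|G-P|\le M(1+|f|^2/\delta)\quad\text{on }B,\qquad\|P\|_B\le M/\delta .
\]
When $q=0$, this is the second assertion. In general, set $\widetilde G=P+M(1+|f|^2/\delta)$. Its degree is at most $D=\max\{\deg|f|^2,\deg g_1,\dots,\deg g_q\}$, whatever the value of $k$. It equals $M$ on $V$, and $0\le G\le\widetilde G\le CM/\delta$ on $B$. Hence $\widetilde G/(CM)\in\cG_D(\delta)$, and $G(z)\le CM\Lambda_D(z,\delta)$.

\emph{Part (c).} Let $p$ be a point at which $V$ has no local analytic equation. Since $V$ is closed, $p\in V$. Take $W$ from Lemma~\ref{le:cont}, with local holomorphic equations $h_1,\dots,h_m$. If $W\cap B$ agreed with $V$ near $p$, then $\sum_j|h_j|^2$ would be a real analytic equation for $V$. So there are points $z\in(W\cap B)\setminus V$ arbitrarily close to $p$. One of them has $\Phi(z)\le\eta$, and there $G(z)\le e^{\eta k}$.

\emph{Part (d).} Let $\gamma$ be a loose end. It extends holomorphically to a closed disc $|t|\le t_0<1$. Each $f_j\circ\gamma$ vanishes on $[-t_0,0]$, so $\gamma$ maps the disc into $X$. By Lemma~\ref{le:sad}, $|G\circ\gamma|\le C^k$ on the disc. Also $|G\circ\gamma|\le1$ on $[-t_0,0]$.

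In the disc slit along $[-t_0,0]$, the harmonic measure of the circle seen from $t>0$ is at most $C\sqrt t$, as the square-root map shows. The two-constants theorem \cite{Ra} gives $|G(\gamma(t))|\le e^{Ck\sqrt t}$. Take $z_k=\gamma(t_0/(2k^2))$. {\L}ojasiewicz's inequality gives $\ell(z_k)\ge ck^{-C}$.

Now let $V$ be conic and not algebraic, and fix $z\in(X\cap B)\setminus V$. Write $G=\sum_jG_j$ with $G_j$ homogeneous of degree $j$. For $y\in V$, the polynomial $t\mapsto G(ty)$ is bounded by one on $[0,1]$. Markov's inequality for derivatives gives $\|G_j\|_V\le(2k^2)^j/j!$. By Lemma~\ref{le:sad}, $|G_j(z)|\le(2Ck^2)^j/j!$, and so $|G(tz)|\le e^{2Ck^2t}$. Take $z_k=z/k^2$. The function $\ell(tz)$ is semialgebraic and positive for $0<t\le1$, so $\ell(z_k)\ge ck^{-C}$. \qed

\section{Proofs of Technical Lemmas}\label{sec:lemmas}

\paragraph{Proof of Lemma~\ref{le:chi}.}
For $0<b\le1/2$ and $j=0,1$, draw the means independently from $(1-b)\delta_v+b\nu_j$. Let $p_j$ be the density of one observation, and let $\varphi_v$ be the $N(v,\mathbf I_d)$ density. Since $p_0\ge\varphi_v/2$, we have, with $\Delta=\nu_1-\nu_0$,
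\[
\int\frac{(p_1-p_0)^2}{p_0}\le2b^2\iint e^{\langle y-v,y'-v\rangle}\,d\Delta(y)\,d\Delta(y')=2b^2\sum_\alpha\frac{m_\alpha^2}{\alpha!}\le\frac{2b^2M}{n}.
\]
For small $b$, the $n$-fold products are within $1/4$ in total variation. The first prior is supported on $H_0$. Under the second, at least $bn\pi/2$ means equal $z$ with probability at least $1-4/(b\sqrt n)$. So at any $\eps\le b\pi\ell(z)/2$, every test has total error at least $3/4-o(1)$. \qed

\paragraph{Proof of Lemma~\ref{le:sad}.}
Sadullaev's theorem \cite{Sa} states the following. Let $Y\subset\C^d$ be an irreducible algebraic variety, and let $E\subset Y$ be compact and not pluripolar in $Y$. Then for each compact $K$ there is $C_K$ with $\|G\|_{Y\cap K}\le C_K^{\deg G}\|G\|_E$ for all polynomials $G$.

Decompose $V$ into cells $S$, so that $X=\bigcup_SX_S$. Let $S'$ be the set of points of $S$ at which $X_S$ is nonsingular. It is open and dense in $S$, because a polynomial vanishing on an open part of $S$ vanishes on $S$. Near a point of $S'$, complexifying an analytic parametrization of $S$ gives holomorphic coordinates on $X_S$ in which $S$ is $\R^m\subset\C^m$, where $m=\dim S$. A real ball is not pluripolar in $\C^m$.

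Choose one closed ball $E_S$ of this kind in each cell, with $E_S=S$ if $S$ is a point. Put $V_0=\bigcup_SE_S$, and apply the theorem to each $X_S$ of positive dimension. Under (C1), the set $V\cap\operatorname{int}B$ has the same Zariski closure as $V$, and we decompose it instead. \qed

\paragraph{Proof of Lemma~\ref{le:div}.}
Let $\cO$ be the sheaf of holomorphic functions on $\C^d$, let $\mathcal I$ be the ideal sheaf of $X$, and put $\cO_X=\cO/\mathcal I$. The stalks of $\cO$ are flat over the polynomial ring, and $f_1,\dots,f_r$ generate $\mathcal I$ \cite{Se}.

We use two facts from \cite[Chapter V]{GR}. First, the global sections of $\cO$ and $\cO_X$ form Fr\'echet spaces under locally uniform convergence on $\C^d$ and on $X$. Second, for a homomorphism of coherent sheaves on $\C^d$, the range on global sections is closed and consists of all sections of the image sheaf. By the open mapping theorem, each map below therefore has the following property. For every compact $K'$ there are a compact $K''\supset K'$ and a constant $C$ such that each $w$ in the range has a preimage bounded on $K'$ by $C\|w\|_{K''}$. For sections of $\cO_X$, the last norm is taken over $X\cap K''$.

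\emph{Step 1.} Apply this to $\cO\to\cO_X$. We obtain an entire $G_0$ that equals $G$ on $X$ and is bounded, on any prescribed compact set, by $C\|G\|_{X\cap K}$ for a suitable $K$. Then $h=G-G_0$ is a section of $\mathcal I$. Applying the property to $(a_j)\mapsto\sum_ja_jf_j$ gives $|h|\le C\|G\|_K|f|$ on $B$. This proves \eqref{eq:div1}.

\emph{Step 2.} The map $\mathcal I\to\cO_X^d$ given by $h\mapsto\nabla h|_X$ is $\cO$-linear, because $h$ vanishes on $X$. So $\nabla h|_X$ is in the range of $(a_j)\mapsto\sum_ja_j\nabla f_j|_X$. Choose a preimage $(a_j)$ bounded, on a prescribed compact set, by
\[
C(\|\nabla G\|_{X\cap K}+\|G\|_{X\cap K}).
\]
Here we used Cauchy's estimate for $\nabla G_0$. Then $h_2=h-\sum_ja_jf_j$ is a section of the kernel $\mathcal K$ of $\mathcal I\to\cO_X^d$.

\emph{Step 3.} Clearly $\mathcal I^2\subset\mathcal K$. We claim equality at each l.c.i.\ point. There $\mathcal I$ has generators $e_1,\dots,e_m$, with $m$ the codimension. Their gradients are independent at the nonsingular points of $X$, which are dense. If $\sum_jb_je_j\in\mathcal K$, then $\sum_jb_j\nabla e_j=0$ on $X$, so every $b_j\in\mathcal I$. This proves the claim.

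Under (C2), the coherent sheaf $\mathcal K/\mathcal I^2$ thus has finite support. At each point of the support it is annihilated by a power of the maximal ideal. By flatness, $\mathcal K$ is generated by finitely many real polynomials, namely generators of the ideal $\{P\in I:\partial_jP\in I\text{ for all }j\}$. Every global section of $\mathcal K$ is a combination of these with entire coefficients. Modulo $\mathcal I^2$, the coefficients may be replaced by polynomials of bounded degree having the same jets on the finite support.

Let $g_1,\dots,g_q$ be the products of these generators with the monomials up to that degree. Take $q=0$ if the support is empty. Then
\[
(c,b)\mapsto\sum_jc_jg_j+\sum_{i,j}b_{ij}f_if_j,\qquad c\in\C^q,\quad b_{ij}\text{ entire},
\]
maps onto the Fr\'echet space of global sections of $\mathcal K$. By the open mapping theorem, $h_2$ has such a representation with $|c_j|$ and $\|b_{ij}\|_B$ at most $C\|h_2\|_{K_1}$, for a fixed compact $K_1\supset B$.

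\emph{Conclusion.} Choose the compact sets in reverse order. Step 3 fixes $K_1$. Step 2, applied on $K_1$, requires a bound for $\nabla h$ on a compact $K_2\supset K_1$. Step 1 is applied on a compact neighborhood of $K_2$, and this fixes $K$. Then $\|h_2\|_{K_1}\le C\|G\|_K$, and
\[
G=G_0+\sum_ja_jf_j+\sum_jc_jg_j+\sum_{i,j}b_{ij}f_if_j .
\]
Taking real parts on $B$ gives \eqref{eq:div2}. \qed

\paragraph{Proof of Lemma~\ref{le:cont}.}
It suffices to construct such a set containing $S\cap U$ for each cell $S$ of $V$ with $p\in\overline S$, and then to take the union. If $S=\{p\}$, take $W=\{p\}$. Otherwise, let $S'$ be as in the proof of Lemma~\ref{le:sad}. By Hironaka's theorem there are a smooth variety $Y$ and a proper surjective morphism $\sigma:Y\to X_S$ that is an isomorphism over the nonsingular locus. Put $Q=\sigma^{-1}(S')$.

By Lemma~\ref{le:sad}, $\Phi\circ\sigma$ is a locally bounded supremum of plurisubharmonic functions. Its upper semicontinuous regularization $u$ is therefore plurisubharmonic, and $0\le\Phi\circ\sigma\le u$.

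We first show that $u=0$ on $Q$. Use local coordinates $w$ in which $Q$ is $\R^m$. The functions in the supremum are nonpositive on $\R^m$ and uniformly bounded above. The two-constants theorem, applied on the complex line through $\operatorname{Re}w$ with direction $\operatorname{Im}w$, bounds all of them by $C|\operatorname{Im}w|$. This bound passes to $u$.

Let $E$ be the union of those connected components of the compact fiber $\sigma^{-1}(p)$ that meet $\overline Q$. Take $y\in E\cap\overline Q$. By curve selection there is an analytic arc $\gamma$ with $\gamma(0)=y$ and $\gamma(t)\in Q$ for small $t>0$. It extends holomorphically to a disc. The function $u\circ\gamma$ is subharmonic and vanishes on a segment ending at $0$. A segment is not thin at its endpoint \cite[Section 3.8]{Ra}, so $u(y)=0$. A plurisubharmonic function is constant on a compact connected analytic set. Hence $u=0$ on $E$.

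Since $\sigma$ is proper, for a small neighborhood $U$ of $p$ the set $\sigma^{-1}(U)$ is a disjoint union of open sets $Y_1$ and $Y_2$, with $Y_1\cap\sigma^{-1}(p)=E$ and $Y_2\cap Q=\emptyset$. The map $\sigma:Y_1\to U$ is proper. By Remmert's proper mapping theorem, $W=\sigma(Y_1)$ is analytic in $U$. It contains $S'\cap U$, and hence $S\cap U$.

If $z\to p$ in $W$, its preimages in $Y_1$ accumulate only on $E$. Upper semicontinuity of $u$ then gives $\Phi(z)\to0$. \qed

\end{document}
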